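\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newcommand{\proof}{{\noindent \bf Proof. }}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\bb}{{\bf b}}
\newcommand{\one}{{\bf 1}}
\newcommand{\X}{{\cal X}}
\newcommand{\F}{{\cal F}}

\title{\bf REDUNDANCY OF SPERNER CODES FOR CHANNELS WITH MEMORY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits a Sperner code of length $n$ must give up when the Sperner capacity equals the entropy of the input constraint. For every primitive topological Markov type the loss is $O(\sqrt n)$. A ternary channel with memory of order one attains this order, and a binary one loses $\Omega(n^{1/3})$ bits, whereas without memory or constraint the loss is at most logarithmic. For words without repeated consecutive letters, over at least three letters, we find all the digraphs of full capacity and determine their loss up to an additive constant.
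\end{abstract}

\section{Introduction}

Ahlswede, Cai and Zhang \cite{AZ} extended Shannon's zero--error capacity \cite{Sh} to channels with memory. Cohen, Fachini and K\"orner \cite{CFK} determined it for several binary channels with memory of order one. The remaining binary cases were settled by Cao, Cai, Guo and Yeung \cite{CCGY}, and longer memory is treated in \cite{CCB}. In the last section of \cite{CFK} memory is replaced by an input constraint and graphs are allowed to be directed, in the spirit of the Sperner capacity of Gargano, K\"orner and Vaccaro \cite{GKV}. This puts channels with memory and Sperner's theorem \cite{Sp} into a single model. The papers just cited determine exponents. Sperner's theorem, however, is about the next term: its exponent is trivial, and it says that an antichain must give up about $\frac12\log n$ of its $n$ bits. We ask what becomes of this term in the general model.

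Let $G$ and $P$ be digraphs on a finite set $V$, where $G$ has no loops. A word $\x\in V^n$ is {\em admissible} if $(x_i,x_{i+1})\in E(P)$ for all $i<n$, and $V^n(P)$ is the set of these words. A {\em code} is a set $C\subseteq V^n(P)$ such that every ordered pair of distinct words $\x,\y\in C$ has a coordinate with $(x_i,y_i)\in E(G)$. As in \cite{CFK}, the largest size of a code is $\omega_s(G^n,P)$, and
$$Sp(G,P)=\limsup_{n\to\infty}\frac1n\log\omega_s(G^n,P)$$
is the Sperner capacity of $G$ within the topological Markov type $P$. Logarithms are binary. We always assume that $P$ is {\em primitive}, i.e., that some power of its adjacency matrix ${\bf P}$ is positive. Then $|V^n(P)|=\Theta(\lambda^n)$, where $\lambda$ is the spectral radius of ${\bf P}$. A channel with input alphabet $\X$ and memory of order one is the case in which $V=\X^2$ and $P$ has an arc from $ab$ to $bc$ for all $a,b,c\in\X$.

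\begin{defi}
The redundancy of the pair $(G,P)$ is
$$R_n(G,P)=\log|V^n(P)|-\log\omega_s(G^n,P).$$
The pair is called lossless if $Sp(G,P)=\log\lambda$.
\end{defi}

{\em How large can the redundancy of a lossless pair be?} To state what is known, write $\x\preceq\y$ if no coordinate has $(y_i,x_i)\in E(G)$, and $\x\prec\y$ if moreover $\x\ne\y$. This relation need not be transitive. A code is a set of admissible words containing no pair $\x\prec\y$. The unconstrained case follows from Sperner's theorem and the rank method of \cite{H,Cal,Bl}.

\begin{prop}
Let $E(P)=V^2$. If $\prec$ is empty on $V$, then $R_n=0$. If it is non--empty and acyclic on $V$, then $R_n=\frac12\log n+O(1)$. Otherwise $R_n=\Theta(n)$.
\end{prop}

For partial orders Alekseev even determined the additive constant, cf.\ \cite[Chapter 7]{En}. Under a constraint, the closest result we know is that of Falgas-Ravry \cite{FR} on Sperner families of binary strings without consecutive 1's. There the redundancy is again $\frac12\log n+O(1)$.

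We shall see that the general picture is quite different. The redundancy of a lossless pair is always $O(\sqrt n)$ (Theorem \ref{thm:three}), and this order is attained by a ternary channel with memory of order one (Theorem \ref{thm:ternary}). Even a binary channel with two arcs has capacity 1 and redundancy $\Omega(n^{1/3})$ (Theorem \ref{thm:binary}), although reversing one of its arcs makes the redundancy logarithmic. In the last section we answer our question up to an additive constant for the constraint with which \cite{CFK} ends, where consecutive letters must differ.

\section{Cycles}

Call admissible words {\em parallel} if they have the same length, the same first letter and the same last letter. A {\em cycle} is a sequence of $s\ge2$ distinct parallel words with $\x^1\prec\x^2\prec\dots\prec\x^s\prec\x^1$.

\begin{thm}\label{thm:three}
Let $P$ be primitive and $G$ arbitrary.
\begin{enumerate}
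\item[(i)] If no parallel words satisfy $\x\prec\y$, then $R_n=O(1)$.
\item[(ii)] If some parallel words satisfy $\x\prec\y$ but there is no cycle, then
$$\tfrac12\log n-O(1)\le R_n\le O(\sqrt n).$$
If in addition $\prec$ is acyclic on $V$, then $R_n=\frac12\log n+O(1)$.
\item[(iii)] If there is a cycle, then $R_n=\Theta(n)$ and $Sp(G,P)<\log\lambda$.
\end{enumerate}
\end{thm}

\proof
In case (i) the words with the most frequent pair of end letters form a code, so $R_n\le2\log|V|$.

For a given $L$, call the coordinates $1,L+1,2L+1,\dots$ and $n$ the {\em cuts}. A {\em block} is the subword from one cut to the next, both included. Once the letters at the cuts are fixed, the admissible words form a Cartesian product of sets of parallel words, and $\x\preceq\y$ holds precisely when it holds in every block.

Consider case (ii). Take $L=\lceil\sqrt n\,\rceil$ and fix the most frequent choice of letters at the cuts, of which there are at most $L+1$. Each of the at most $L$ factors of the product is acyclic and has at most $|V|^L$ elements. Number the elements of each factor $1,2,\dots$ so that the numbers increase along $\prec$. The sum of the numbers of the blocks increases strictly along $\prec$ and takes at most $L|V|^L$ values. The words with the most frequent sum form a code, whence
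$$R_n\le(2L+1)\log|V|+\log L=O(\sqrt n).$$

For the other two bounds in (ii) we use the stationary Markov chain of maximal entropy on $P$. Its transition probability along an arc $(u,v)$ is $\xi_v/(\lambda\xi_u)$, where $\xi$ is a positive right eigenvector of ${\bf P}$. It gives each word of $V^n(P)$ probability $\Theta(\lambda^{-n})$, and its correlations decay exponentially. Chebyshev's inequality therefore yields the following. If a fixed function of boundedly many consecutive letters is summed over a given set of places, then the sum deviates by more than $t$ from its expectation under the chain on a fraction $O(n/t^2)$ of $V^n(P)$.

If $\prec$ is acyclic on $V$, choose $w:V\to{\mathbb Z}$ strictly increasing along $\prec$. Every level set of $\sum_iw(x_i)$ is a code, and half of the words lie on $O(\sqrt n)$ levels. Hence $R_n\le\frac12\log n+O(1)$.

In the opposite direction, let $\x\prec\y$ be parallel words of length $L+1$, with $L$ now fixed. Group together the words of $V^n(P)$ that arise from one another by exchanging blocks equal to $\x$ with blocks equal to $\y$. A group whose words have $s\geq1$ such blocks is a copy of the Boolean lattice $\{0,1\}^s$. By Sperner's theorem a code contains at most a fraction $1/\sqrt s$ of it. For some $c>0$, all but a fraction $O(1/n)$ of the words have $s\ge cn$. Thus $R_n\ge\frac12\log n-O(1)$.

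For (iii) we use the rank method. Appending a common suffix, we may assume that the words of the cycle have length $L+1$, where ${\bf P}^L$ is positive. To every class of parallel words of this length assign the identity matrix indexed by the class. For the class containing the cycle, put in addition $-1$ in the positions $(\x^i,\x^{i+1})$, with $i$ taken modulo $s$. This lowers the rank by one. So the ranks are the entries of a matrix ${\bf B}$ obtained from ${\bf P}^L$ by decreasing one entry by one.

Let $n=mL+1$ and fix the letters at the cuts. The Kronecker product of the matrices of the blocks becomes the identity when restricted to a code, so its rank bounds the number of codewords with these letters at the cuts. Consequently $\omega_s(G^n,P)$ is at most the sum of the entries of ${\bf B}^m$. By the Perron--Frobenius theorem the spectral radius of ${\bf B}$ is smaller than $\lambda^L$. Other lengths are handled by fixing fewer than $L$ final letters.
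\qed

For an undirected graph the relation $\prec$ is symmetric, so case (ii) cannot occur. The construction behind the bound $O(\sqrt n)$ looks very wasteful, since it numbers every block by an arbitrary linear order. We show next that its order of magnitude cannot be improved.

\section{Bursts}

For a digraph $D$ on $\X^2$ let $r_n(D)$ be the redundancy of the corresponding channel with memory on input strings of length $n$. Thus $r_n(D)$ is $n\log|\X|$ minus the logarithm of the largest size of a code in $\X^n$.

Let $\X=\{0,1,\dots,q-1\}$, and let $D_q$ have the arcs
$$(ab,ac),\qquad a,b,c\in\X,\quad b<c.$$
For strings with the same first letter, $\x\preceq\y$ means that every maximal run of coordinates in which they differ starts with $x_i<y_i$. In other words, a burst of errors can begin only by raising a letter, and can then continue arbitrarily. In particular $\x\prec\y$ implies that $\x$ precedes $\y$ lexicographically. Hence there are no cycles, and by Theorem \ref{thm:three} the channel is lossless with
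\begin{equation}\label{eq:upper}
r_n(D_q)=O(\sqrt n).
\end{equation}

The rank method gives no converse here, because its matrices are triangular. We use a quadratic form instead, as Lov\'asz \cite{L} does for undirected graphs. The point is that a triangular matrix can be so close to a symmetric one that a high Kronecker power of it still has a positive quadratic form. The fact behind this, that the phases of matrices add under Kronecker products, is known in matrix analysis \cite{WCKQ}.

Call a pair $(u,v)$ of strings in $\X^\ell$ a {\em move} if, for some $j$, they agree before coordinate $j$, satisfy $u_j<v_j$, and differ in every later coordinate. Norms of vectors are Euclidean and norms of matrices are operator norms. We write $e$ for the unit vector with equal positive entries.

\begin{lem}\label{lem:phase}
Let $M$ be a real matrix indexed by $\X^\ell$ whose diagonal entries are $1$ and whose other entries vanish except at moves. Put $S=(M+M^T)/2$ and $A=(M-M^T)/2$. Let $m$ be a positive integer, and suppose that all eigenvalues of $S$ are at least $1/2$ and that $\|A\|\le1/(2m)$. Then for $n\ge m(\ell+1)$,
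$$r_n(D_q)\ge m\log\frac1{e^TS^{-1}e}-1.$$
\end{lem}

\proof
Mark $m$ disjoint intervals of length $\ell$, each immediately preceded by an unmarked coordinate. Take a code and fix all the unmarked letters. The corresponding codewords form a set $C\subseteq(\X^\ell)^m$. Put $\kappa=e^TS^{-1}e$. It suffices to prove $|C|\le2\kappa^mq^{\ell m}$.

If in each interval $\x$ and $\y$ are equal or form a move, then $\x\preceq\y$. Hence $M^{\otimes m}$ restricted to $C$ is the identity, and the indicator vector $f$ of $C$ satisfies
$$f^TM^{\otimes m}f=|C|.$$
Write $M=S^{1/2}(I+H)S^{1/2}$, where $H=S^{-1/2}AS^{-1/2}$ is antisymmetric and $\|H\|\le1/m$. The matrix $(I+H)^{\otimes m}$ is normal. Each of its eigenvalues is a product of $m$ numbers $1+ih$ with $h$ real and $|h|\le1/m$. Such a product has modulus at least 1 and argument at most 1 in absolute value, so its real part is at least $\cos1>1/2$. With $g=(S^{1/2})^{\otimes m}f$ we obtain
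$$|C|=g^T(I+H)^{\otimes m}g\ge\tfrac12\|g\|^2.$$
By the Cauchy--Schwarz inequality,
$$\frac{|C|^2}{q^{\ell m}}=\langle e^{\otimes m},f\rangle^2=\langle(S^{-1/2}e)^{\otimes m},g\rangle^2\le\kappa^m\|g\|^2\le2\kappa^m|C|.$$
\qed

We start with the binary channel $D_2$, whose only arcs are $(00,01)$ and $(10,11)$.

\begin{thm}\label{thm:binary}
The channel $D_2$ has Sperner capacity $1$, and
$$\tfrac12n^{1/3}-3\le r_n(D_2)\le O(\sqrt n).$$
\end{thm}

\proof
By (\ref{eq:upper}) only the lower bound needs proof. Let $m=\lfloor n^{1/3}\rfloor-1$, which we may assume to be positive, and let $\ell=m^2$. Put
$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
$$F_j=I^{\otimes(j-1)}\otimes X\otimes X^{\otimes(\ell-j)},\qquad\Gamma_j=I^{\otimes(j-1)}\otimes Y\otimes X^{\otimes(\ell-j)}.$$
The $\Gamma_j$ are the Jordan--Wigner matrices, which also underlie Huang's proof of the sensitivity conjecture \cite{Hu}. The only non--zero entry of $X+Y$ is in position $(0,1)$, so $F_j+\Gamma_j$ vanishes except at moves. We apply Lemma \ref{lem:phase} to
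$$M=I+\frac1{2\ell}\sum_{j=1}^\ell(F_j+\Gamma_j).$$
The $F_j$ are symmetric permutation matrices and the $\Gamma_j$ are antisymmetric. Hence $S=I+\frac1{2\ell}\sum F_j$ has all its eigenvalues at least $1/2$, and $Se=\frac32e$. Since $XY=-YX$, distinct $\Gamma_j$ anticommute, while $\Gamma_j^2=-I$. Therefore $A=\frac1{2\ell}\sum\Gamma_j$ satisfies $A^TA=I/(4\ell)$, so that $\|A\|=1/(2m)$. As $m(m^2+1)\le n$, the lemma gives
$$r_n(D_2)\ge m\log\tfrac32-1\ge\tfrac12n^{1/3}-3.$$
\qed

It was observed in \cite{CFK} that isomorphic graphs on $\{0,1\}^2$ can have different capacities. Here two orientations of the same graph have the same capacity and very different redundancies.

\begin{prop}
The binary channel $D'$ with the two arcs $(00,01)$ and $(11,10)$ satisfies $r_n(D')\le2\log n+1$.
\end{prop}

\proof
Let $\partial\x$ be the string of the sums $x_t+x_{t+1}$ modulo 2, for $1\le t<n$. Fix the most frequent value of the triple formed by $x_1$, the weight of $\partial\x$, and $\sum_tt\,(\partial\x)_t$ modulo $n$. There are at most $2n^2$ values. Suppose that $\x\prec\y$ have the same triple, and let $t_1<t_2<\dots$ be the coordinates in which $\partial\x$ and $\partial\y$ differ. A burst begins just after each of $t_1,t_3,\dots$, so at these coordinates $\partial\x$ has 0 and $\partial\y$ has 1. Since the weights are equal, the number of differences is even and the opposite holds at $t_2,t_4,\dots$. The two checksums then differ by $\sum_j(t_{2j}-t_{2j-1})$, which lies strictly between 0 and $n$, a contradiction.
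\qed

With three or more letters a burst can continue in many ways. This allows us to reduce the antisymmetric part from order $\ell^{-1/2}$ to order $\ell^{-1}$, and so to match (\ref{eq:upper}).

\begin{thm}\label{thm:ternary}
For every fixed $q\ge3$ the channel $D_q$ has Sperner capacity $\log q$ and $r_n(D_q)=\Theta(\sqrt n)$. More precisely,
$$r_n(D_q)\ge\frac{\sqrt n}{13}-2.$$
\end{thm}

\proof
Read a string in $\X^j$ as an integer in base $q$, with the first digit the most significant. Let $T_j$ be the matrix indexed by $\X^j$ with $T_j(a,a+1)=1$ for $0\le a<q^j-1$ and zeros elsewhere. Let $N$ be the $q\times q$ matrix with zero diagonal and all other entries $1/(q-1)$. It fixes the constant vectors, and on their orthogonal complement it is multiplication by $-1/(q-1)$. Put
$$U_j=T_j\otimes N^{\otimes(\ell-j)},\qquad M=I+\frac1{2\ell}\sum_{j=1}^\ell U_j.$$
Adding 1 to an integer raises one digit and changes all the later ones from $q-1$ to 0, and $N$ changes every digit it acts on. Hence $U_j$ vanishes except at moves. Since $\|U_j\|\le1$, the eigenvalues of $S$ are at least $1/2$.

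Both $U_je$ and $U_j^Te$ are at distance $q^{-j/2}$ from $e$. Thus $d=Se-\frac32e$ has norm at most $\frac1{2\ell}\sum_{j\ge1}3^{-j/2}<1/\ell$. From $S^{-1}e=\frac23(e-S^{-1}d)$ we get
\begin{equation}\label{eq:gain}
e^TS^{-1}e\le\frac23+\frac4{3\ell}\le\frac7{10}\qquad\hbox{for }\ell\ge40.
\end{equation}

The antisymmetric part is $A=B_\ell/(4\ell)$, where
$$B_\ell=\sum_{j=1}^\ell Z_j,\qquad Z_j=(T_j-T_j^T)\otimes N^{\otimes(\ell-j)},$$
and $B_0=0$. We claim that
\begin{equation}\label{eq:norm}
\|B_\ell\|\le80\qquad\hbox{for every }\ell.
\end{equation}
We prove this by separating scales, as is customary for singular integrals. Regard vectors as functions on $\X^\ell$, and let $\F_r$ be the space of those that depend only on the first $r$ digits. Let $\Delta_0$ be the orthogonal projection onto the constants $\F_0$. For $1\le r\le\ell$, let $\Delta_r$ be the orthogonal projection onto the orthogonal complement of $\F_{r-1}$ in $\F_r$. These projections are mutually orthogonal and sum to the identity.

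First let $s\le j$ and $f\in\F_s$. View $f$ as a function $\tilde f$ of the integer $a$ formed by the first $j$ digits, extended by zero to all integers. Then $Z_jf$ takes the value $\tilde f(a+1)-\tilde f(a-1)$. The function $\tilde f$ is constant on consecutive intervals of $q^{j-s}$ integers. Denoting its values on these intervals by $f_c$, we have
$$\sum_{a\in{\mathbb Z}}(\tilde f(a+1)-\tilde f(a))^2=\sum_c(f_{c+1}-f_c)^2\le4\sum_cf_c^2=4q^{-(j-s)}\sum_a\tilde f(a)^2.$$
By the triangle inequality $\|Z_jf\|\le4q^{-(j-s)/2}\|f\|$. Since $4/(1-3^{-1/2})<10$, it follows that
\begin{equation}\label{eq:fine}
\Big\|\sum_{j\ge r}Z_j\Delta_s\Big\|\le10\cdot3^{-(r-s)/2}\qquad\hbox{for }s\le r.
\end{equation}

Now consider the terms with $j<r$. Each of them maps $\F_{r-1}$ into itself, so $\Delta_rZ_j\Delta_s=0$ for $s<r$. By (\ref{eq:fine}) and the antisymmetry of $B_\ell$,
$$\|\Delta_rB_\ell\Delta_s\|\le10\cdot3^{-|r-s|/2}\qquad\hbox{for }r\ne s.$$
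For $r\ge1$ the range of $\Delta_r$ consists of the functions of the first $r$ digits that have mean zero in digit $r$. On this space $\sum_{j<r}Z_j$ acts as $-\frac1{q-1}B_{r-1}$, applied to the first $r-1$ digits. As $q\ge3$, we conclude from (\ref{eq:fine}) that
$$\|\Delta_rB_\ell\Delta_r\|\le\tfrac12\|B_{r-1}\|+10.$$
Also $\Delta_0B_\ell\Delta_0=0$, by antisymmetry. For a fixed value of $r-s$, the sum of the matrices $\Delta_rB_\ell\Delta_s$ has the norm of its largest term. Summing over the values of $r-s$ gives
$$\|B_\ell\|\le\tfrac12\max_{r<\ell}\|B_r\|+10+20\sum_{t\ge1}3^{-t/2}\le\tfrac12\max_{r<\ell}\|B_r\|+38,$$
and (\ref{eq:norm}) follows by induction.

Finally, let $m=\lfloor\sqrt{n/41}\rfloor$, which we may assume to be positive, and let $\ell=40m$. Then $m(\ell+1)\le n$, and $\|A\|\le20/\ell=1/(2m)$ by (\ref{eq:norm}). Lemma \ref{lem:phase} and (\ref{eq:gain}) yield
$$r_n(D_q)\ge m\log\frac{10}7-1\ge\frac{\sqrt n}{13}-2.$$
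Together with (\ref{eq:upper}) this proves the theorem.
\qed

The order $\sqrt n$ is also attained over the binary alphabet if the memory has order three. Take the digraph on $\{0,1\}^4$ with the arcs $(p0,p1)$ for $p\in\{0,1\}^3$. It is lossless, again by the lexicographic order. Read pairs of bits as quaternary digits, and precede each interval in the proof of Lemma \ref{lem:phase} by three unmarked bits. In a quaternary move the first differing bit goes from 0 to 1, and every later differing bit is within distance three of the previous one. So the proof for $D_4$ applies.

\section{Repetitions}

Let $K_k$ be the complete symmetric digraph without loops on $k\ge3$ vertices. As a constraint, it forbids two equal consecutive letters. It is primitive, and it admits $k(k-1)^{n-1}$ words of length $n$. The determination of $Sp(G,K_k)$ is the problem posed at the end of \cite{CFK}. We find all the digraphs for which this capacity has its largest possible value $\log(k-1)$, together with their redundancy.

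\begin{thm}\label{thm:rep}
Let $k\ge3$, let $G$ be a digraph on the vertex set of $K_k$, and let $\overline G$ be its complement.
\begin{enumerate}
\item[(i)] If $\overline G$ has no arcs, then $R_n(G,K_k)=0$.
\item[(ii)] If $\overline G$ has arcs and is acyclic, then $R_n(G,K_k)=\frac12\log n+O(1)$.
\item[(iii)] If $\overline G$ consists of a single directed cycle through all $k$ vertices, then
$$\omega_s(G^n,K_k)=(1+o(1))\frac{(k-1)^n}n,$$
so that $R_n(G,K_k)=\log n+\log\frac k{k-1}+o(1)$.
\item[(iv)] In all other cases $Sp(G,K_k)<\log(k-1)$.
\end{enumerate}
\end{thm}

\proof
On single letters, $\prec$ is $\overline G$ with its arcs reversed. Case (i) is obvious. In case (ii) take $u\prec u'$ and a third letter $v$. Then $vuv\prec vu'v$, there is no cycle of words, and Theorem \ref{thm:three}(ii) applies. In case (iv) some directed cycle of $\overline G$ misses a vertex $v$, because any arc added to a spanning cycle closes a shorter one. Putting $v$ on both sides of the letters of this cycle, we can apply Theorem \ref{thm:three}(iii).

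In case (iii) put $q=k-1$ and identify the letters with ${\mathbb Z}_k$ so that $u\prec u+1$. Then $\x\prec\y$ means $\y=\x+\one_\Omega$ for a non--empty set $\Omega\subseteq[n]$. An admissible word is determined by $x_1$ and its {\em step word} $\bb\in\{0,\dots,q-1\}^{n-1}$, where $x_{i+1}-x_i\equiv b_i+1\pmod k$. The word $\x+\one_\Omega$ is admissible precisely when all the integers
\begin{equation}\label{eq:steps}
b_i+\one_\Omega(i+1)-\one_\Omega(i)
\end{equation}
lie in $\{0,\dots,q-1\}$, and then they form its step word.

For the construction we use a checksum of the type of Varshamov and Tenengolts \cite{VT},
$$\chi(\x)=nx_1+\sum_{i=1}^{n-1}(n-i)b_i\pmod{kn}.$$
By (\ref{eq:steps}), passing from $\x$ to an admissible $\x+\one_\Omega$ adds $|\Omega|$ to $\chi$. For $n\ge k-1$ the residues $c+j(n+1)$, where $0\le j\le k-2$, are at cyclic distance more than $n$ from each other. So the words whose checksum is one of them form a code. Averaging over $c$, we find a code with at least $\frac{k-1}{kn}\,kq^{n-1}=q^n/n$ words.

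The converse is a double count, similar in spirit to Levenshtein's bound for deletion codes \cite{Le}. Fix a step word $\bb$. Split $[n]$ into pieces by cutting between $i$ and $i+1$ whenever $b_i\ne0$. List the pieces from left to right, and the elements of each piece from right to left. Let $\Omega_j$ consist of the first $j$ elements of the list, for $0\le j<n$. Denote the unit vectors by $\delta_i$, with $\delta_0=\delta_n=0$. There are two possibilities for $\Omega_j$ and for the word $\bb^{(j)}$ given by (\ref{eq:steps}):
$$\Omega_j=[1,r],\qquad\bb^{(j)}=\bb-\delta_r,$$
where $r$ is 0 or the end of a piece, or
$$\Omega_j=[1,r]\cup(l,s],\qquad\bb^{(j)}=\bb-\delta_r+\delta_l-\delta_s,$$
where $(r,s]$ is a piece and $r<l<s$. Only non--zero entries are lowered and only a zero entry is raised. Since $q\ge2$, each $\bb^{(j)}$ is again a step word.

Choose a word $\x$ with step word $\bb$, and consider the cyclic sequence of $kn$ admissible words
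$$\z_{tn+j}=\x+t\one_{[n]}+\one_{\Omega_j},\qquad0\le t<k,\quad0\le j<n.$$
In any $n$ consecutive steps of this sequence every coordinate is raised exactly once. Hence $\z_i\prec\z_{i+p}$ for $1\le p\le n$. A code $C$ therefore contains at most $kn/(n+1)$ of the terms, and thus at most $k-1$. For each $j$ the sequence runs once through all $k$ words with step word $\bb^{(j)}$. Let $\mu(\bb')$ be the number of pairs $(\bb,j)$ with $\bb^{(j)}=\bb'$, and let $\bb(\y)$ be the step word of $\y$. Summing over $\bb$, we obtain
\begin{equation}\label{eq:count}
\sum_{\y\in C}\mu(\bb(\y))\le(k-1)q^{n-1}=q^n.
\end{equation}

It remains to see that $\mu(\bb')$ is rarely much smaller than $n$. Fix a positive integer $h$. Every $r\in[n-1]$ with $b'_r\le q-2$ contributes to $\mu(\bb')$, through $\bb=\bb'+\delta_r$. So does every triple $r<l<s$ in $[n-1]$ such that
$$b'_r,b'_s\le q-2,\qquad b'_l=1,\qquad l-r\le h,\qquad s-l\le h,$$
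and all the other entries between $r$ and $s$ are zero, through $\bb=\bb'+\delta_r-\delta_l+\delta_s$. These contributions are distinct, since $(\bb,j)$ determines $\Omega_j$. For a uniformly random $\bb'$ their expected number is
$$n\left(\frac{q-1}q+\frac1q(1-q^{-h})^2\right)-O(h).$$
Given $\varepsilon>0$, choose $h$ so that the coefficient of $n$ exceeds $1-\varepsilon/2$. Changing one entry of $\bb'$ changes the number of these contributions by an amount bounded in terms of $h$. By the bounded differences inequality \cite{McD}, we have $\mu(\bb')\ge(1-\varepsilon)n$ for all but an exponentially small fraction of the step words. Now (\ref{eq:count}) gives
$$|C|\le\frac{q^n}{(1-\varepsilon)n}+o\left(\frac{q^n}n\right),$$
which completes the proof.
\qed

In particular, the two triangles have the same capacity 1 within $K_3$. The transitive one admits $\Theta(2^n/\sqrt n)$ codewords, and the cyclic one $(1+o(1))2^n/n$.

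The pentagon falls under case (iv), where the exponent itself is in question. The value $Sp(C_5,K_5)=1$ suggested at the end of \cite{CFK} is too small.

\begin{prop}
$Sp(C_5,K_5)\ge\frac14\log20>1.08$.
\end{prop}

\proof
In the odd coordinates of a word of length $4m$ put one of the $5^m$ words of Shannon's code of length $2m$ for the pentagon \cite{Sh}. At each even coordinate at least three letters differ from the neighbouring ones, and any three vertices of $C_5$ span an edge. Fix such an edge for every even coordinate, depending on the odd coordinates only, and allow either of its endpoints. The resulting $5^m2^{2m}=20^m$ admissible words form a code.
\qed

We close with the case that our methods leave undecided. For the binary channel with the arcs $(00,01)$ and $(10,11)$, Theorem \ref{thm:binary} places the redundancy between the orders $n^{1/3}$ and $n^{1/2}$. What is its true order?

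\end{document}
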